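\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Exact query exponents of model d-k-CSP with fixed constraint length,\\ and the loss of the Grover speedup near the clustering threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much of a random instance of model d-k-CSP must an algorithm read in order to find a solution? For every fixed constraint length $k\ge2$ and normalized density $0<r<1$, with the domain size $d$ superpolynomial in the number of variables, we prove that the answer is $d^{\gamma+o(1)}$ table entries. We give $\gamma$ explicitly for classical and for quantum algorithms. The lower bounds are unconditional and allow unlimited computation between queries. For $k\ge3$ and $r\le1/k$, the two exponents are $rk$ and $rk/2$ up to a factor $1-O(1/k)$. For $k\ge3$ and $r\ge1/(k-3/2)$, both are exactly $rk$. Thus, in the limit of large $k$, the quantum exponent jumps by a factor of two at $r=1/k$, the density at which a gap opens around a typical solution.
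\end{abstract}
\maketitle

\section{Introduction}

A random constraint satisfaction problem (CSP) typically becomes difficult well before it becomes unsatisfiable. The usual explanation is that its solutions separate into distant clusters \cite{MMZ,Krzakala,ACO}. Rigorous forms of this explanation apply to particular families of algorithms, such as local algorithms and low-degree polynomials \cite{GS,BH}. The corresponding question for quantum search goes back to Hogg \cite{Hogg}. One would like to see clustering change the cost of the best of \emph{all} algorithms.

Model RB \cite{XuLi} and its extension, model d-k-CSP \cite{Fan}, have a satisfiability transition at the normalized density $r=1$. Clustering in model RB was established in \cite{XZLG} by counting pairs of solutions. Xu, Gong and Zhou \cite{XGZ} treated growing constraint length and $r>1/2$. They found exponentially many small, well-separated cluster-regions, gave numerical evidence that these are widely distributed, and proposed this structure as the cause of hardness.

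In these models a constraint is a large random table. Hardness can therefore be measured without any assumption, by the number of entries that an algorithm has to read. The closest earlier results concern cliques in a random graph, which correspond to binary constraints on all pairs of variables. Feige {\it et al.} \cite{Feige} posed the clique query problem and gave a three-stage algorithm. Roy Choudhury and Rao \cite{RR} recently proved it optimal among classical algorithms. On the quantum side, Xin \cite{Xin} analysed greedy search for cliques, and Gilani and Zhou \cite{GZ} proved superlinear lower bounds for fixed subgraphs, which do not match the known upper bounds.

In this article we determine both the classical and the quantum query exponent of model d-k-CSP, for every fixed $k$ and every $0<r<1$, when $d$ grows faster than any power of the number of variables. Each exponent is the minimum of an explicit function of one variable, and the gap between clusters is exactly the interval excluded from the minimum. For large $k$ this produces a computational phase transition. Below the clustering threshold, Grover search gives an almost quadratic saving. Slightly above it, no quantum algorithm gives any polynomial saving.

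Several tools come from earlier work. We use the compressed oracle of Zhandry \cite{Zhandry,HM}, with a progress measure of the kind introduced by Belovs \cite{Belovs} and applied to subgraphs in \cite{GZ}. Weighing a count of partly known solutions against the probability of their unread entries is also the plan of the classical bound in \cite{RR}. The counting borrows from the deletion method \cite{JR} and from pinning \cite{Montanari}, and the decision tree of Sec.~\ref{sec:barrier} is a container algorithm \cite{KW,BMS,ST}. The main new step is to use this tree as the progress measure. It assigns the record of past queries and the values of the entries to disjoint sets of tables, so that both can be measured at once and a sharp count applies to quantum algorithms.

Section \ref{sec:model} gives the definitions and results, and Sec.~\ref{sec:method} describes the method. The lower bounds are proved in Secs.~\ref{sec:count} and \ref{sec:barrier}, and the upper bounds in Sec.~\ref{sec:alg}. Section \ref{sec:phases} describes the phases, and Sec.~\ref{sec:two} treats binary constraints.

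\section{Model d-k-CSP and definitions}\label{sec:model}

There are $n$ variables, each with domain $D=\{1,\dots,d\}$, and
$$t=\lceil rn\ln d/\lambda\rceil,\qquad \lambda=-\ln(1-p),$$
independent constraints. Constraint $a\in[t]$ has a uniformly random scope $X_a$ of $k$ variables. It also has a table $x_a:D^{X_a}\to\{0,1\}$, in which a uniformly random set of $\lfloor(1-p)d^k\rfloor$ entries is allowed, that is, equal to $1$. For an assignment $\sigma\in D^n$ we write $\sigma_a$ for its restriction to $X_a$. It is a \emph{solution} if $x_a(\sigma_a)=1$ for all $a$. Throughout, $k\ge2$, $0<p<1$ and $r$ are fixed, and
\begin{equation}\label{eq:regime}
n\to\infty,\qquad \ln d/\ln n\to\infty .
\end{equation}
In particular $t=d^{o(1)}$.

An algorithm is given the scopes. A classical \emph{query} returns one entry $x_a(\tau)$. A quantum query is the unitary $|a,\tau,b\rangle\mapsto(-1)^{b\,x_a(\tau)}|a,\tau,b\rangle$, with $b\in\{0,1\}$. Everything else is free. The \emph{query exponent} is $\gamma$ if, for every $\eta>0$, some algorithm outputs a solution with probability $1-o(1)$ using $d^{\gamma+\eta}$ queries, and every algorithm using $d^{\gamma-\eta}$ queries succeeds with probability $o(1)$. Probabilities are over the instance and the algorithm.

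For $0<s\le1$ put
\begin{equation}\label{eq:uvw}
u(s)=r\,\frac{1-(1-s)^k}{s},\qquad w(s)=rk(1-s)^{k-1},\qquad v(s)=u(s)-w(s),
\end{equation}
and extend these functions to $s=0$ by continuity. Consider a set $S$ of $sn$ variables. In units of $\ln d/\lambda$ constraints per variable of $S$, the number of constraints meeting $S$ is about $u(s)$. Of these, $w(s)$ meet it in one variable and $v(s)$ in two or more. The function $u$ decreases strictly from $rk$ to $r$.

The pair count of \cite{XZLG,XGZ} is governed by $u$. For typical scopes, defined below, the expected number of pairs of solutions at distance $sn$, divided by the expected number of solutions, is
$$\binom n{sn}(d-1)^{sn}(1-p)^{t(1-(1-s)^k+o(1))}=d^{\,ns(1-u(s))+o(n)} .$$
We call $\{s:u(s)>1\}$ the \emph{gap}. It is nonempty exactly when $r>1/k$, and in this sense we call $1/k$ the \emph{clustering threshold}.

\begin{theorem}\label{thm:main}
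Fix $k\ge2$, $0<p<1$ and $0<r<1$, and assume (\ref{eq:regime}). Let
\begin{equation}\label{eq:gamma}
\gamma_\theta=\min_{s\in[0,1]:\ u(s)\le1}\ \max\{\,kv(s),\ v(s)+\theta w(s)\,\}.
\end{equation}
The classical query exponent of model d-k-CSP is $\gamma_1$, and the quantum query exponent is $\gamma_{1/2}$.
\end{theorem}

\begin{corollary}\label{cor:jump}
In the setting of Theorem \ref{thm:main}, let $k\ge3$ and $\theta\in\{1,1/2\}$. If $r\le1/k$, then $\theta r(k-3/2)\le\gamma_\theta\le\theta rk$. If $r\ge1/(k-3/2)$, then $\gamma_1=\gamma_{1/2}=rk$.
\end{corollary}

The theorem holds along every sequence satisfying (\ref{eq:regime}). It therefore also describes model RB, where $d=n^\alpha$, to any prescribed accuracy in the exponent and in the success probability, once $\alpha$ and $n$ are large enough.

We call the scopes \emph{typical} if the following hold, with uniform error terms.
\begin{enumerate}
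\item[(S1)] For every partition of the variables into three parts, of sizes $s_1n,s_2n,s_3n$, and all $j_1+j_2+j_3=k$, the fraction of scopes having $j_l$ variables in part $l$ is $\frac{k!}{j_1!j_2!j_3!}s_1^{j_1}s_2^{j_2}s_3^{j_3}+o(1)$.
\item[(S2)] Every variable lies in $O(t/n)$ scopes, and every pair of variables in $o(t/n)$ scopes.
\end{enumerate}
Since $t/(n\ln n)\to\infty$, the Chernoff bound and a union bound show that the scopes are typical with probability $1-o(1)$.

\section{Method to show hardness}\label{sec:method}

Both lower bounds follow from one statement.

\begin{proposition}\label{prop:lower}
Fix $k\ge2$, $0<p<1$, $r>0$ and $g>0$. Assume (\ref{eq:regime}), let $t=(1+o(1))rn\ln d/\lambda$, and fix typical scopes. Let the tables be independent, with table $a$ uniform among those having $\pi_ad^k$ allowed entries, where $\pi_a=1-p+o(1)$ uniformly in $a$. Put $h(y)=\min\{1-y,\ g-y/2\}$ and suppose that
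\begin{equation}\label{eq:cond}
\min\{g/k,\ h(w(s))\}<v(s)\qquad\text{for all }s\in[0,1].
\end{equation}
Then every quantum algorithm making $Q\le d^g$ queries outputs a solution with probability at most $d^{-\Omega(n)}$.
\end{proposition}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
If $0<g<\gamma_\theta$, then for each $s$ at least one of $1-w(s)$, $g/k$ and $g-\theta w(s)$ is smaller than $v(s)$. For $\theta=1/2$ this is (\ref{eq:cond}). For $\theta=1$ and $g\ge1$ it implies (\ref{eq:cond}), because $1-w\le g-w$.

Let $\theta=1$ and $g<1$. A classical algorithm mentions at most $d'=\lfloor d^g\rfloor+1$ values of each variable in its queries and output. The distribution of the instance is invariant under permuting the values of a variable. By renaming values in order of first use, we may assume that the algorithm uses only $1,\dots,d'$. Condition on the numbers of allowed entries in the restricted tables, which with probability $1-o(1)$ are all $(1-p+o(1))d'^k$. Now apply Proposition \ref{prop:lower} with domain size $d'$, density $r/g$ and exponent $1$. Condition (\ref{eq:cond}) becomes $\min\{g/k,g-w(s)\}<v(s)$, which holds because $g-w\le1-w$.
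\end{proof}

Until the end of Sec.~\ref{sec:barrier} we work under the hypotheses of Proposition \ref{prop:lower}. By compactness there is $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:margin}
\min\{g/k,\ h(w(s))\}\le v(s)-\kappa\qquad\text{for all }s\in[0,1].
\end{equation}
Taking $s=0$ gives $h(rk)\le-\kappa$. Hence $rk>\kappa$, and there is $s_0\in(0,1)$ with $h(w(s))\le-\kappa/2$ for $s\le s_0$. Set
$$\rho=\frac{\kappa s_0}{3r+8},\qquad \delta=\frac{\rho^k}{4},\qquad \epsilon=\frac{\kappa\delta}{32k},\qquad \zeta=\min\{1,\ d^{\,g+\epsilon-1/2}\}.$$
Choose integers $K\to\infty$ so slowly that $K\ln t=o(\ln d)$ and every pair of variables lies in $o(t/(Kn))$ scopes.

\subsection{Recording the queries}

The entries of a table are dependent, so we first group them. Partition table $a$ uniformly at random into \emph{blocks} of size $t$ or $t+1$. Give a block of size $m$ the quota $\lfloor\pi_am\rfloor$ or $\lceil\pi_am\rceil$, with the quotas adding up to $\pi_ad^k$. In each block, independently, allow a uniformly random set of entries of that size. By symmetry the table has the required distribution. Given the partitions, the blocks are independent, and each entry of table $a$ is allowed with probability $\pi_a+O(1/t)$.

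Fix the partitions. Give each block a register that starts in the uniform superposition of its possible contents, and let the queries act on these registers. This does not change the joint distribution of the tables and the output. A block is \emph{excited} if its register is orthogonal to its initial state. Let $\psi_j$ be the joint state after $j$ queries and the unitary that follows them. A query acts on one block, so $\psi_j$ is supported on states with at most $j$ excited blocks.

For an assignment $\sigma$ and a constraint $a$ we use three projectors:
\begin{itemize}
\item $P_a^\sigma$: the entry $\sigma_a$ of table $a$ is allowed;
\item $N_a^\sigma$: the block containing this entry is excited;
\item $R_a^\sigma$: the query register points into this block.
\end{itemize}
Operators of different tables commute. If the entry is allowed with probability $\pi$, then for every vector $\phi$
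\begin{equation}\label{eq:fresh}
\|P_a^\sigma(1-N_a^\sigma)\phi\|^2=\pi\,\|(1-N_a^\sigma)\phi\|^2 .
\end{equation}
Put $P^\sigma=\prod_aP_a^\sigma$ and $P^\sigma_{-a}=\prod_{a'\ne a}P_{a'}^\sigma$.

\subsection{Measuring progress}

For a real function $f$ on the subsets of $[t]$, define
$$f^\sigma=\sum_{I\subseteq[t]}f(I)\prod_{a\in I}N_a^\sigma\prod_{a\notin I}(1-N_a^\sigma),\qquad
\|f\|_j^2=\sum_\sigma\|P^\sigma f^\sigma\psi_j\|^2 .$$
Informally, $I$ is the set of constraints at which $\sigma$ has been examined, and $\|f\|_j^2$ counts solutions with weight $f(I)^2$. For a function $f$ on the subsets of $[t]\setminus\{a\}$, define $f^\sigma$ in the same way without table $a$, and put
$$\|f\|_{j,a}^2=\sum_\sigma\|P^\sigma_{-a}f^\sigma R_a^\sigma\psi_j\|^2 .$$
Both quantities are seminorms in $f$. Write $\partial_af(I)=f(I\cup\{a\})-f(I)$ for $a\notin I$.

\begin{lemma}\label{lem:step}
$\|f\|_{j+1}\le\|f\|_j+2\sum_a\|\partial_af\|_{j,a}$.
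\end{lemma}

\begin{proof}
The algorithm's own unitaries commute with $P^\sigma f^\sigma$, and the query operator $O$ commutes with $P^\sigma$. Outside the ranges of the $R_a^\sigma$, the operator $O$ also commutes with $f^\sigma$. On the range of $R_a^\sigma$ it acts on no table other than $a$, and $f^\sigma-N_a^\sigma(\partial_af)^\sigma$ does not act on that table. Hence
$$P^\sigma f^\sigma O=OP^\sigma f^\sigma+\sum_aP_a^\sigma[N_a^\sigma,O]\,P_{-a}^\sigma(\partial_af)^\sigma R_a^\sigma .$$
The commutator has norm at most $2$. Apply this identity to $\psi_j$ and use the triangle inequality.
\end{proof}

It remains to choose $f$. A query will change $f$ only for an assignment that has been examined on a well-spread set of constraints and still has about $\delta t$ or more unexamined ones. Two steps are needed.
\begin{itemize}
\item We show that there are too few such candidates to compensate for the probability that the unexamined entries are allowed.
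\item We construct $f$ and add up the changes over the $Q$ queries.
\end{itemize}

\section{The number of candidates}\label{sec:count}

A \emph{matching} is a set of constraints with disjoint scopes. A set of constraints is \emph{$\beta$-rich} if it contains $K$ disjoint matchings of size $\lceil\beta n\rceil$ such that any two of these $K\lceil\beta n\rceil$ constraints share at most one variable.

Any $\epsilon t$ constraints are $\beta$-rich for a small enough constant $\beta$. Indeed, choose the matchings greedily. At each step only $o(t)$ constraints share two variables with an earlier choice, and by (S2) only $O(\beta t)$ meet the current matching.

A set $C$ of constraints is \emph{spread} if its scopes cover all but at most $\rho n$ variables, and if every set of at least $2\rho n$ variables contains the scopes of a $(\rho/k)$-rich subset of $C$.

\begin{proposition}\label{prop:count}
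Let $C\subseteq W\subseteq[t]$, with $C$ spread and $\delta t/2\le|W|\le3\delta t$. Let $U$ be the set of variables not covered by $C$, and assume that every constraint meeting $U$ is in $W$. Let a quantum algorithm make at most $d^g$ queries to the tables outside $W$ and output lists $T_a\subseteq D^{X_a}$, $a\in C$, of total size at most $(t+1)(d^g+1)$. Define the set of candidates
$$L=\{\sigma:\ \sigma_a\in T_a\text{ for all }a\in C,\quad x_a(\sigma_a)=1\text{ for all }a\notin W\}.$$
Then, uniformly in $C$, $W$ and the algorithm,
$$\zeta^{2|U|}\,\E|L|\le(1-p)^{-|W|}\,d^{-5\epsilon n+o(n)} .$$
\end{proposition}

We say that a probability is \emph{overwhelming} if it is $1-\exp(-d^{\Omega(1)})$. A table with independent entries of mean $\pi_a$ has exactly $\pi_ad^k$ allowed entries with probability at least $1/(d^k+1)$, and it is then uniform. So in bounding the probability of an event we may give a table independent entries, at the cost of a factor $d^k+1$.

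\subsection{Constraints with one free variable}

\begin{lemma}\label{lem:unary}
With overwhelming probability the following holds. Take any variable $i$, any set $\mathcal N$ of constraints outside $W$ that contain $i$, and any values for the other variables of these constraints. Put $y=\lambda|\mathcal N|/\ln d$. Then at most $d^{\max\{h(y),0\}+\epsilon}$ values of $i$ both occur in the lists and satisfy all constraints of $\mathcal N$.
\end{lemma}

\begin{proof}
By (S2), $|\mathcal N|=O(\ln d)$, and there are $\exp(O(\ln^2d))$ choices in all. So we may fix one choice and give the tables in $\mathcal N$ independent entries. The case $\mathcal N=\emptyset$ is trivial. Otherwise, call a value of $i$ \emph{marked} if it satisfies $\mathcal N$. Values are marked independently with probability $\pi=d^{-y+o(1)}$. For $m=\lceil d^{\max\{1-y,0\}+\epsilon}\rceil$, the probability that there are $m$ marked values is at most $(ed\pi/m)^m\le2^{-m}$.

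The other half of the bound is the usual estimate for finding many marked items \cite{HM}, which we include. A query to the tables can be simulated by one query to the marks, after sampling in advance the entries that each value would have if it were unmarked. Give each mark a register in the state $\sqrt{1-\pi}\,|0\rangle+\sqrt\pi\,|1\rangle$. A query excites such a register with amplitude at most $2\sqrt\pi$. By induction on the number of queries, the part of the final state with at least $l$ excited registers has norm at most
$$\binom{\lfloor d^g\rfloor}{l}(2\sqrt\pi)^l\le(2ed^g\sqrt\pi/l)^l .$$
Put $\Lambda=d^{\max\{g-y/2,0\}}$, $l=\lceil d^{\epsilon/2}\Lambda\rceil$, and now $m=\lceil d^\epsilon\Lambda\rceil$. The norm above is then at most $2^{-l}$.

In a state with fewer than $l$ excited registers, $m$ given values are all marked with probability at most
$$\sum_{j<l}\binom mj(1-\pi)^j\pi^{m-j}\le2^m\pi^{m-l}.$$
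The lists contain at most $d^{g+o(1)}$ values of $i$. In such a state they therefore contain $m$ marked values with probability at most $(d^{g+o(1)}\pi/m)^m\pi^{-l}\le2^{-m}$. The total probability is at most $(2^{-l}+2^{-m/2})^2$.
\end{proof}

\subsection{Constraints with several free variables}

A \emph{box} is a product $B=\prod_iB_i$ of nonempty subsets of $D$, called its sides. Write $\vol B=\prod_i|B_i|$ and $B^a=\prod_{i\in X_a}B_i$. The box is \emph{proper} if each side has either one element or more than $d^\epsilon$ elements. The variables of the second kind are \emph{free}. Let $\mathcal A(B)$ be the set of constraints outside $W$ with at least two free variables.

\begin{lemma}\label{lem:deletion}
With overwhelming probability, every proper box $B$ has sets $F_a\subseteq B^a$, $a\in\mathcal A(B)$, with $|F_a|\le d^{-\epsilon/2}|B^a|$ and the following property. The number of $\sigma\in B$ that satisfy $\mathcal A(B)$ and have $\sigma_a\in F_a$ for at most $\epsilon t$ constraints $a$ is at most
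$$\vol B\cdot(1-p)^{|\mathcal A(B)|-\epsilon t}\,d^{o(n)} .$$
\end{lemma}

\begin{proof}
Let $m_a$ be the largest size of a side in $X_a$. Process the constraints of $\mathcal A(B)$ in increasing order of $m_a$, breaking ties by index. Initially every $\sigma\in B$ has weight $1$. When $a$ is processed, let $\mu_a$ be the distribution of $\sigma_a$ under the current normalized weights, and put
$$F_a=\{\tau:\ \mu_a(\tau)>1/(m_ad^{\epsilon/2})\}.$$
Since $|B^a|\ge m_ad^\epsilon$, this set has the required size. Multiply the weight of $\sigma$ by $\pi_a$ if $\sigma_a\in F_a$, and by $x_a(\sigma_a)$ otherwise. If the total weight ever vanishes, take the remaining $F_a$ to be empty.

The distribution $\mu_a$ is determined by the tables other than $a$, together with the positions and contents of the sides of size at most $m_a$. For a given value $m$ of $m_a$, there are at most $(d+1)^{nm}$ choices of these sides. For each choice, $\sum_{\tau\notin F_a}\mu_a(\tau)^2\le1/(md^{\epsilon/2})$. By Hoeffding's inequality, the step multiplies the total weight by at most $\pi_a+d^{-\epsilon/8}$, except with probability $(d^k+1)\exp(-2md^{\epsilon/4})$.

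Since $n\ln d=d^{o(1)}$, we can take a union bound over $a$, $m$ and the sides. With overwhelming probability, the final total weight is at most $\vol B\cdot(1-p+o(1))^{|\mathcal A(B)|}$ for every proper box. Each assignment being counted has final weight at least $(1-p-o(1))^{\epsilon t}$.
\end{proof}

\subsection{A box that holds many candidates}

Suppose that $L\ne\emptyset$. Give a side of size $1$ the cost $0$, and a side of size $m\ge2$ the cost $\epsilon(1+\log_dm)$. The cost of a box is the sum of the costs of its sides. Choose $B$ to maximize $|L\cap B|\,d^{-\mathrm{cost}(B)}$. Comparison with other boxes gives the following.
\begin{enumerate}
\item[(B1)] $|L|\le d^{2\epsilon n}|L\cap B|$, by comparison with $D^n$.
\item[(B2)] Every element of every side occurs in a member of $L\cap B$. Otherwise it could be deleted.
\item[(B3)] $B$ is proper. Otherwise a side of size between $2$ and $d^\epsilon$ could be replaced by its most frequent value.
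\item[(B4)] $|L\cap B'|\le(\vol B'/\vol B)^\epsilon\,|L\cap B|$ for every box $B'\subseteq B$.
\end{enumerate}

\begin{lemma}\label{lem:pin}
Fix $\beta,\xi>0$ and let $n$ be large. For any sets $F_a\subseteq B^a$ with $|F_a|\le d^{-\xi}|B^a|$, there is $\sigma\in L\cap B$ such that $\{a:\sigma_a\in F_a\}$ is not $\beta$-rich.
\end{lemma}

\begin{proof}
Suppose $\sigma_a\in F_a$. Reveal the $k$ values of $\sigma_a$ in order, and follow the fraction of their completions in $B^a$ that lie in $F_a$. It starts at no more than $d^{-\xi}$ and ends at $1$. So at some variable $i=i(a)$ it grows by a factor of at least $d^{\xi/k}$. By Markov's inequality, at most $d^{-\xi/k}|B_i|$ values of $i$ would have this effect. Thus the value of $i$ lies in a set of at most this size, determined by $a$, $i$ and the values on $X_a\setminus\{i\}$.

Now suppose that $\{a:\sigma_a\in F_a\}$ is $\beta$-rich, and consider its $K$ matchings. Each variable equals $i(a)$ for at most $K$ of their constraints. Hence at least $\beta n/2$ variables $i$ equal $i(a)$ for at least $\beta K/2$ constraints. For each such $i$, the corresponding sets $X_a\setminus\{i\}$ are disjoint.

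Put each variable into a set $J$ independently with probability $K^{-1/k}$. For each such $i$, one of the sets $X_a\setminus\{i\}$ lies in $J$ with probability at least
$$1-\bigl(1-K^{-(k-1)/k}\bigr)^{\beta K/2}=1-o(1).$$
So there is a set $J$ of size at most $3K^{-1/k}n$ for which this happens for at least $\beta n/4$ variables.

The set $J$, the values of $\sigma$ on $J$, and one constraint for each of these variables determine a box containing $\sigma$, of volume at most $d^{-\xi\beta n/(4k)}\vol B$. There are at most $2^nd^{o(n)}(t+1)^n=d^{o(n)}$ such descriptions. By (B4), the resulting boxes together contain only a fraction $d^{-\Omega(n)}$ of $L\cap B$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:count}}

Since $|L|\le d^n$, the events excluded in Lemmas \ref{lem:unary} and \ref{lem:deletion} contribute negligibly to the expectation. Assume that both conclusions hold and that $L\ne\emptyset$, and take the box $B$ above. Let $S$ be its set of free variables, and put
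$$s=|S|/n,\qquad \ell_i=\log_d|B_i|,\qquad z=\frac{\lambda|W|}{n\ln d}.$$
Then $r\delta/2-o(1)\le z\le r\rho$. For $i\in S$ define
$$w_i=\frac{\lambda}{\ln d}\,\#\{a\notin W:\ X_a\cap S=\{i\}\},\qquad y_i=\max\{w(s)-w_i,\,0\}.$$
Apply (S1) to the three parts $\{i\in S:y_i>0\}$, the rest of $S$, and the complement of $S$. Each constraint of $W$ reduces at most one $w_i$, so
\begin{equation}\label{eq:slack}
\sum_{i\in S}y_i\le zn+o(n).
\end{equation}
Let $i\in S\setminus U$. By (B2), every value in $B_i$ occurs in the lists and satisfies the constraints counted by $w_i$, whose other variables are fixed by $B$. Since $\ell_i>\epsilon$, Lemma \ref{lem:unary} gives $\ell_i\le h(w_i)+\epsilon$. The function $h$ is decreasing and $1$-Lipschitz, so
\begin{equation}\label{eq:side}
\ell_i\le h(w(s))+y_i+\epsilon\qquad(i\in S\setminus U).
\end{equation}

(1) \emph{Fewer than $2\rho n$ variables have $\ell_i>g/k+\epsilon$.} Otherwise these variables contain the scopes of a $(\rho/k)$-rich subset of $C$. For $a$ in this subset, $|T_a|\le d^{g+o(1)}\le d^{-\epsilon}|B^a|$, and every candidate has $\sigma_a\in T_a$. This contradicts Lemma \ref{lem:pin}, applied with $F_a=T_a\cap B^a$ on the subset and $F_a=\emptyset$ elsewhere.

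(2) \emph{We have $s\le s_0$.} By (1), (\ref{eq:side}) and (\ref{eq:margin}), all but $3\rho n$ variables of $S$ satisfy $\ell_i\le v(s)-\kappa+y_i+\epsilon$. The others satisfy $\ell_i\le1\le v(s)-\kappa+2$. Hence
$$\frac1n\sum_i\ell_i\le s\,(v(s)-\kappa)+z+\epsilon+6\rho+o(1).$$
On the other hand, apply Lemma \ref{lem:pin} to the sets $F_a$ of Lemma \ref{lem:deletion}. Some $\sigma\in L\cap B$ has $\sigma_a\in F_a$ for at most $\epsilon t$ constraints, so the bound of Lemma \ref{lem:deletion} is at least $1$. By (S1), $\lambda|\mathcal A(B)|/(n\ln d)\ge sv(s)-z-o(1)$. Therefore
$$\frac1n\sum_i\ell_i\ge sv(s)-z-r\epsilon-o(1).$$
Together these give $\kappa s\le(3r+7)\rho+o(1)<\kappa s_0$.

(3) \emph{The count.} By (2), $h(w(s))\le-\kappa/2$. For $i\in S\setminus U$, (\ref{eq:side}) gives $\ell_i\le y_i-\kappa/2+\epsilon$. For $i\in S\cap U$ we have $w_i=0$ and $y_i=w(s)$. The inequality $h(w(s))\le-\kappa/2$ says that $1\le w(s)-\kappa/2$ or $2g\le w(s)-\kappa$. In either case
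$$\ell_i+2\log_d\zeta\le\min\{1,\ 2g+2\epsilon\}\le y_i-\kappa/2 .$$
Since $y_i\le rk$, we have $y_i-\kappa/2\le(1-\frac{\kappa}{2rk})y_i$. Using (B1) and (\ref{eq:slack}),
$$\frac1n\log_d\bigl(\zeta^{2|U|}|L|\bigr)\le\Bigl(1-\frac{\kappa}{2rk}\Bigr)z+3\epsilon+o(1)\le z-5\epsilon+o(1).$$
The last step uses $\kappa z/(2rk)\ge\kappa\delta/(4k)-o(1)=8\epsilon-o(1)$. Since $d^{zn}=(1-p)^{-|W|}$, the proposition follows. \qed

\section{The number of queries}\label{sec:barrier}

\subsection{A decision tree}

Given $I\subseteq[t]$, run the following procedure, which asks questions of the form ``is $a\in I$?''. Let $C$ and $Z$ be the sets of constraints that have so far received the answers yes and no. The procedure stops in a \emph{bad leaf} as soon as $|Z|=\lceil\delta t\rceil$.
\begin{enumerate}
\item Repeat the following round $K$ times. Let $\mathcal U$ be the family of all sets of $\lceil\rho n\rceil$ variables. While $\mathcal U\ne\emptyset$, ask about the first constraint $a\notin Z$ whose scope lies in at least a fraction $2\delta$ of the members of $\mathcal U$ and shares at most one variable with each member of $C$. If the answer is yes, delete from $\mathcal U$ the sets containing $X_a$.
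\item For each variable in turn that is not yet covered by $C$, ask about the constraints outside $Z$ that contain it, until one answer is yes or none is left. Then stop in a \emph{good leaf}.
\end{enumerate}

Each yes in step 1 removes a fraction $2\delta$ or more of $\mathcal U$, so $|C|=O(Kn)=o(t)$ throughout. The constraint required in step 1 always exists. Indeed, by (S1) each member of $\mathcal U$ contains $(4\delta-o(1))t$ scopes. By averaging, at least $(2\delta-o(1))t$ scopes lie in a fraction $2\delta$ or more of the members. Of these, fewer than $\delta t$ are in $Z$, and $o(t)$ share two variables with a member of $C$.

No question is repeated, and a leaf is determined by its set $C$. So there are at most $(t+1)^{O(Kn)}=d^{o(n)}$ leaves. The sets $I$ that reach a leaf are those with $C\subseteq I$ and $Z\cap I=\emptyset$.

At a good leaf, $C$ is spread. Each round leaves no set of $\lceil\rho n\rceil$ variables without a scope chosen in that round. Hence, inside any set of $2\rho n$ or more variables, each round supplies a matching of size at least $\rho n/k$, and at most $\rho n$ variables are uncovered.

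Let $U(I)$ denote the set of variables not covered by $I$. By step 2, at a good leaf every constraint meeting a variable not covered by $C$ is in $Z$. So $U(I)=U(C)$, and we call this set the \emph{label} of the leaf. Define
$$G(I)=\one[I\text{ reaches a good leaf}],\qquad G_U(I)=G(I)\,\one[U(I)=U].$$

\subsection{Two estimates}

From now on $\E$ denotes the average over the partitions into blocks.

\begin{lemma}\label{lem:cross}
Take a constraint $a$, a good leaf with label $U$, and a bad leaf. On sets $I\not\ni a$, let $\chi(I)$ be the indicator that $I$ reaches a specified one of the two leaves and $I\cup\{a\}$ reaches the other. Then, for $j\le Q$,
$$\zeta^{|U|}\,\E\|\chi\|_{j,a}\le d^{-5\epsilon n/2+o(n)} .$$
\end{lemma}

\begin{proof}
Unless $\chi=0$, it is the indicator of $C^*\subseteq I$ and $Z^*\cap I=\emptyset$. Here $C^*$ and $Z^*$ are the unions of the yes sets and of the no sets of the two leaves, with $a$ removed. Put $W=C^*\cup Z^*\cup\{a\}$. Then $|Z^*|=|W|-o(t)$ and $\delta t/2\le|W|\le3\delta t$. The yes set $C$ of the good leaf is contained in $C^*\cup\{a\}$, and all constraints meeting $U$ are in $W$.

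Apply (\ref{eq:fresh}) to the tables in $Z^*$, and discard the projectors $P^\sigma_{a'}$ for $a'\in C^*$. This gives
$$\|\chi\|_{j,a}^2\le(1-p+o(1))^{|Z^*|}\sum_\sigma\Bigl\|\prod_{a'\notin W}P_{a'}^\sigma\prod_{a'\in C^*}N_{a'}^\sigma\;R_a^\sigma\,\psi_j\Bigr\|^2 .$$
The three kinds of projector act on disjoint registers, so the following measurements can be made together. For $a'\in C^*$, measure which blocks of table $a'$ are excited, and let $T_{a'}$ be their union. Measure the query register, and let $T_a$ be the block to which it points if that block is in table $a$, and $\emptyset$ otherwise. Finally, read the tables outside $W$. The sum above is at most the expected size of the set $L$ of Proposition \ref{prop:count}, defined by the lists with index in $C$.

These lists have total size at most $(t+1)(Q+1)$. They are the output of a quantum algorithm that holds the registers of the tables in $W$ in its own memory and makes at most $Q$ queries to the other tables. After averaging over the partitions, those other tables are independent and uniform. Proposition \ref{prop:count} now gives $\zeta^{2|U|}\,\E\|\chi\|_{j,a}^2\le d^{-5\epsilon n+o(n)}$, and Jensen's inequality finishes the proof.
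\end{proof}

The second estimate says that a query is unlikely to hit the value of a variable that has not been examined.

\begin{lemma}\label{lem:anti}
Suppose that $g<1/2$ and $U\cap X_a\ne\emptyset$. Restrict $G_U$ to the sets not containing $a$. Then, for $j\le Q$,
$$\|G_U\|_{j,a}\le d^{-|U\cap X_a|/2+o(1)}\,\|G_U\|_j ,$$
where on the right $G_U$ is unrestricted.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of constraints meeting $U$. The function $G_U(I)$ vanishes unless $I\cap\Gamma=\emptyset$. Therefore
$$P^\sigma G_U^\sigma=H^\sigma\prod_{a'\in\Gamma}P_{a'}^\sigma(1-N_{a'}^\sigma),$$
where $H^\sigma$ acts only on the tables outside $\Gamma$ and depends only on the values of $\sigma$ outside $U$. For the restricted function, the same formula holds with $P^\sigma_{-a}$ and $\Gamma\setminus\{a\}$. By (\ref{eq:fresh}), in both squared norms the projectors $P_{a'}^\sigma$ with $a'\in\Gamma$ contribute a factor $\Theta(\prod_{a'\in\Gamma}\pi_{a'})$, because each of the at most $t$ probabilities is $\pi_{a'}+O(1/t)$.

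Fix the values outside $U$, and sum over the values on $U$. The vector $H^\sigma\psi_j$ has at most $Q$ excited blocks in the tables of $\Gamma$. These blocks involve at most $(t+1)Q=o(d/n)$ values of each variable. Hence
$$\sum\Bigl\|\prod_{a'\in\Gamma}(1-N_{a'}^\sigma)H^\sigma\psi_j\Bigr\|^2\ge\tfrac12\,d^{|U|}\,\|H^\sigma\psi_j\|^2 .$$
A queried block has at most $t+1$ entries, so
$$\sum\|R_a^\sigma H^\sigma\psi_j\|^2\le(t+1)\,d^{|U\setminus X_a|}\,\|H^\sigma\psi_j\|^2 .$$
Compare the two bounds and sum over the values outside $U$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

Define the progress by
$$A_j=\|G\|_j\quad\text{if }\zeta=1,\qquad A_j=\sum_U\zeta^{|U|}\|G_U\|_j\quad\text{if }\zeta<1 .$$
Initially no block is excited, and $I=\emptyset$ reaches a bad leaf. So $A_0=0$. We claim that
\begin{equation}\label{eq:rec}
\E A_{j+1}\le(1+d^{-g-\epsilon+o(1)})\,\E A_j+d^{-2\epsilon n}.
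\end{equation}

The derivative $\partial_aG$ is a signed sum of $d^{o(n)}$ functions $\chi$ as in Lemma \ref{lem:cross}. For $\zeta=1$, the claim therefore follows from Lemmas \ref{lem:step} and \ref{lem:cross}.

For $\zeta<1$ we have $g<1/2$. Since $U(I\cup\{a\})=U(I)\setminus X_a$,
$$\partial_aG_U(I)=\partial_aG(I)\,\one[U(I)\setminus X_a=U]+\sum_{U':\,U'\cap X_a\ne\emptyset}\bigl(\one[U'\setminus X_a=U]-\one[U'=U]\bigr)G_{U'}(I).$$
The first term is a signed sum of those functions $\chi$ whose good leaf has a label $U'$ with $U'\setminus X_a=U$. Since $\zeta^{|U|}\le d^{k/2}\zeta^{|U'|}$, Lemma \ref{lem:cross} bounds their total contribution to $\E A_{j+1}$ by $d^{-2\epsilon n}$. By Lemma \ref{lem:anti} and $\zeta^{-1}d^{-1/2}=d^{-g-\epsilon}$, the second term contributes at most
$$4\sum_a\ \sum_{U':\,U'\cap X_a\ne\emptyset}\zeta^{|U'\setminus X_a|}\,\|G_{U'}\|_{j,a}\le d^{-g-\epsilon+o(1)}A_j .$$
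This proves (\ref{eq:rec}). As $Q\le d^g$, it follows that $\E A_Q\le2Qd^{-2\epsilon n}\le d^{-\epsilon n}$.

Let $M_\sigma$ be the projector onto the output $\sigma$, and put
$$[f]=\Bigl(\sum_\sigma\|P^\sigma f^\sigma M_\sigma\psi_Q\|^2\Bigr)^{1/2}.$$
This is a seminorm with $[f]\le\|f\|_Q$, and the success probability given the partitions is $[1]^2$. If $|f|\le1$ and $f$ vanishes whenever $I$ meets a fixed set $Z$, then (\ref{eq:fresh}) gives
\begin{equation}\label{eq:guess}
[f]\le(1-p+o(1))^{|Z|/2}.
\end{equation}
The function $1-G$ is a sum of $d^{o(n)}$ indicators of bad leaves, so $[1-G]\le d^{-\Omega(n)}$.

If $\zeta=1$, then $[G]\le A_Q$. If $\zeta<1$, the sets $U$ with $|U|\le\epsilon n$ contribute at most $d^{\epsilon n/2}A_Q$ to $\sum_U[G_U]$. A larger set $U$ meets at least $(\epsilon-o(1))t$ constraints by (S1), so (\ref{eq:guess}) gives $[G_U]\le d^{-\Omega(n)}$, and there are at most $2^n$ such sets. In both cases $\E[1]\le d^{-\Omega(n)}$. Since $[1]^2\le[1]$, the proposition follows. \qed

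\section{An algorithm that attains the exponents}\label{sec:alg}

We adapt the clique algorithm of \cite{Feige}. The points $s>0$ with $u(s)<1$ are dense in the range of the minimum (\ref{eq:gamma}). Fix such an $s$, write $v=v(s)$ and $w=w(s)$, and take $0<\eta<1-u(s)$. Let $S$ consist of the last $\lceil sn\rceil$ variables, and put $m=\lceil d^{v+\eta}\rceil$.
\begin{enumerate}
\item Assign the variables outside $S$ in order. Give each a value that satisfies the constraints in which it is the last variable.
\item For each $i\in S$, find a list of $m$ values that satisfy the constraints meeting $S$ only in $i$.
\item Read all entries of the remaining constraints that are consistent with these values and lists. Find a solution among them by exhaustive search, without further queries.
\end{enumerate}

By the Chernoff bound, with probability $1-o(1)$ each variable is tested against at most $(w+o(1))\ln d/\lambda$ constraints in stages 1 and 2. Different variables use different tables, so these tables are independent of the earlier choices. The number of values passing the test has mean at least $d^{1-w-o(1)}$, and its variance is at most its mean. By Chebyshev's inequality and a union bound, every variable has at least $d^{1-w-o(1)}\gg m$ passing values, with probability $1-o(1)$.

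A new passing value can thus be found, with failure probability $d^{-2}$, using $d^{\theta w+o(1)}$ queries. Random sampling gives $\theta=1$, and Grover search \cite{BBHT} gives $\theta=1/2$. Stage 3 reads at most $tm^k$ entries. The total number of queries is at most
$$d^{\,\max\{kv,\ v+\theta w\}+k\eta+o(1)} .$$

It remains to show that stage 3 succeeds. For $A\subseteq S$, let $e(A)$ be the number of constraints with $|X_a\cap S|\ge2$ and $X_a\cap S\subseteq A$. By symmetry, its mean over the scopes is at most $|A|/|S|$ times that of $e(S)$, hence at most $(v+o(1))|A|\ln d/\lambda$. The Chernoff bound gives
$$e(A)\le(v+\eta/2)\,|A|\ln d/\lambda$$
except with probability $d^{-\Omega(|A|)}$. By (\ref{eq:regime}), this holds for all nonempty $A$ with probability $1-o(1)$.

Fix such scopes and the outcome of stages 1 and 2, and let $Y$ be the number of solutions in the product of the lists. The remaining tables are still uniform, and distinct entries of a table are negatively correlated. Grouping pairs of assignments by the set $A\subseteq S$ on which they agree,
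$$\frac{\E Y^2}{(\E Y)^2}\le\sum_{A\subseteq S}m^{-|A|}(1-p-o(1))^{-e(A)}\le\bigl(1+d^{-\eta/2+o(1)}\bigr)^n\to1 .$$
So $Y>0$ with probability $1-o(1)$. Since $\eta$ is arbitrarily small, this completes the proof of Theorem \ref{thm:main}. \qed

\section{Phases of model d-k-CSP}\label{sec:phases}

\begin{proof}[Proof of Corollary \ref{cor:jump}]
Write $v(s)=r\varphi(s)/s$, where $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi'(s)=k(k-1)s(1-s)^{k-2}$. Put $s_*=3/(k(k-1))\le1/(k-1)$. Integrating $\varphi'(s)\ge k(k-1)s(1-(k-2)s)$ gives
$$\varphi(s_*)\ge s_*\bigl(\tfrac32-(k-2)s_*\bigr)\ge s_*,$$
where the last step is equivalent to $(k-3)(k-4)\ge0$. The function $\varphi$ is convex on $[0,1/(k-1)]$ and concave on the rest of $[0,1]$. Hence $\varphi(s)\ge s$, that is, $kv(s)\ge rk$, for all $s\ge s_*$.

For $s<s_*$ we have
$$u(s)>u(s_*)\ge rk\bigl(1-(k-1)s_*/2\bigr)=r(k-3/2),$$
and $v+\theta w\ge\theta u$. So $\gamma_\theta\ge\theta r(k-3/2)$ at every density. If $r\le1/k$, the point $s=0$ is outside the gap and gives $\gamma_\theta\le\theta rk$. If $r\ge1/(k-3/2)$, the gap contains $[0,s_*)$, and the minimum is $rk$, attained at $s=1$.
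\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Density & Gap & Classical exponent & Quantum exponent\\
\hline
$0<r\le1/k$ & absent & between $r(k-3/2)$ and $rk$ & between $r(k-3/2)/2$ and $rk/2$\\
\hline
$1/k<r<1/(k-3/2)$ & present & between $r(k-3/2)$ and $rk$ & between $r(k-3/2)/2$ and $rk$\\
\hline
$1/(k-3/2)\le r<1$ & present & $rk$ & $rk$\\
\hline
\end{tabular}
\caption{Query exponents for fixed $k\ge3$ under (\ref{eq:regime}). The exact values in all ranges are given by (\ref{eq:gamma}).}\label{tab:phases}
\end{table}

Table \ref{tab:phases} leads to the following observations.
\begin{enumerate}
\item[(1)] Put $r=c/k$ and let $k\to\infty$ after $n\to\infty$. The classical exponent tends to $c$ for every $c>0$. The quantum exponent tends to $c/2$ for $c\le1$ and to $c$ for $c>1$. It is discontinuous exactly at the clustering threshold.
\item[(2)] The loss of the speedup is tied to the gap, and not to the number of constraints. For $r>1/k$, keep $n$, $t$ and $p$, but enlarge the domain to $d^{rk}$, which closes the gap. By Theorem \ref{thm:main}, the quantum cost is then at most $d^{rk/2+o(1)}$.
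\item[(3)] For $r\ge1/(k-3/2)$, an optimal method is classical and nonadaptive. It keeps $d^{r+o(1)}$ values of each variable and reads the whole restricted instance.
\item[(4)] As $r\to1$, both exponents tend to $k$. The instance has $d^{k+o(1)}$ entries, so near the satisfiability transition every algorithm needs almost as many queries, on the logarithmic scale, as there are entries.
\end{enumerate}

\section{A special case where $k=2$}\label{sec:two}

For binary constraints, $v(s)=rs$ and $w(s)=2r(1-s)$, and the gap is $s<2-1/r$. Formula (\ref{eq:gamma}) becomes
$$\gamma_1=\max\{4r/3,\ 4r-2\},\qquad \gamma_{1/2}=\max\{r,\ 4r-2\}.$$
There is a polynomial quantum speedup exactly when $r<3/4$. The classical formula agrees with the result of \cite{RR} for cliques, where a clique of size $\alpha\log_2d$ in $G(d,1/2)$ corresponds to $r=\alpha/2$. Here the speedup fades gradually. The abrupt transition of Sec.~\ref{sec:phases} appears only for long constraints.

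\section{Conclusion}

For fixed constraint length and superpolynomial domain size, we have found the exact classical and quantum query exponents of model d-k-CSP at every density $0<r<1$. The gap around the solutions rules out the strategies that finish by searching for a few variables, and these are the ones that Grover search accelerates. For large $k$, the speedup disappears within a window of relative width $O(1/k)$ above the clustering threshold. This confirms, for query complexity and against all algorithms, a link between solution space structure and hardness of the kind proposed in \cite{XGZ}.

The bounds count queries, so they never exceed the size of the input and do not show that exponential time is necessary. We have not determined the exact exponents for $d=n^\alpha$ with $\alpha$ fixed, or for $k$ growing with $n$ at a prescribed rate. It would be interesting to know whether the same transition occurs for bounded domains and growing $k$.

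\end{document}
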